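# Complexity of Connectionist Learning with Arbitrary Finite-Valued Node Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Judd proved that it is *NP*-complete to decide whether a given feed-forward network of AND gates with optional inverters can reproduce a given list of examples. He also suggested that the type of node hardly matters. We classify the problem by its node functions. For every set of Boolean node functions outside five explicit families, it is *NP*-hard, even with three fully specified examples and depth at most 21. The five families have polynomial-time algorithms. For every finite set of node functions over any finite alphabet, the problem is in *P* or is *NP*-complete as soon as either the depth or the number of examples is bounded. A decidable criterion separates the two cases.

## 1 Introduction

To *load* a network is to choose a function for each node so that the network reproduces some given data. Judd [16] showed that loading is *NP*-complete when the nodes are AND gates with optional inverters, and *NP*-hard for every larger set of Boolean functions. His later account [17] needs only AND and OR nodes, and only three examples. He took such results as evidence that the difficulty does not depend on the node functions.

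Subsequent work has treated particular node types and architectures. Hardness is known for very small threshold networks [4,20], deep regular networks [23], saturated linear nodes [11], discrete weights [12], and real weights, where the problem can be complete for the existential theory of the reals [1]. Some tractable architectures are known for linear and ReLU nodes [6].

Classifications by type of gate exist for neighbouring problems. If the learner may choose the wiring, fitting examples is easy for every finite Boolean basis [10]. If the gates are fixed and the inputs are unknown, there are classifications for monoids and regular semigroups [19], and a nearly complete one for algebras in congruence modular varieties [15]. We know of no such classification for loading.

For exactly which node functions, then, is Judd's theorem true? Section 2 formalizes the question. Section 3 answers it for all Boolean node function sets. It also answers it for all finite sets over larger alphabets, provided that the depth or the number of examples is bounded. Sections 4 and 5 discuss the consequences and the limits of these results. The proofs are in the appendix.

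## 2 A Formalization of Loading

We use the model of [16], extended to signals with more than two values.

### 2.1 Items and Tasks

Fix a finite set $D$ of *signals*, a nonempty set $I\subseteq D$ of stimulus values, and a family $\mathcal P$ of subsets of $D$. An *item* consists of a *stimulus*, which gives each input a value in $I$, and a *response*, which gives each output a set in $\mathcal P$. An output meets its response if its signal lies in that set. A *task* is a finite set of items.

We assume that $\mathcal P$ contains $D$, the "don't care", and is closed under intersection. Items with the same stimulus can therefore be merged. An empty response simply makes the task impossible. Judd's *Boolean protocol* has $D=I=\{0,1\}$, with all subsets as responses.

### 2.2 Architectures

An *architecture* is a directed acyclic graph whose vertices are called *posts*. Its sources are the *input posts*, and the other posts are *nodes*. A node of fan-in $k\ge1$ reads an ordered list of $k$ distinct posts. (The order is immaterial for the function sets of [16].) Some posts are designated as outputs. The *depth* is the largest number of nodes on a directed path.

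### 2.3 Node Function Sets

A node function set is $\mathcal F=\bigcup_{k\geq1}\mathcal F_k$, where $\mathcal F_k$ is a set of functions $D^k\to D$. Architectures may use only fan-ins $k$ with $\mathcal F_k\ne\emptyset$. A *configuration* chooses a member of $\mathcal F_k$ for each node of fan-in $k$. Judd's set SAFns consists of the AND gates with optional inverters on the inputs and output.

We call $M=(D,I,\mathcal P,\mathcal F)$ a *node model*, and say it is *finite* if $\mathcal F$ is finite. Neurons with bounded fan-in and fixed-precision signals give a finite node model, whatever their activation function.

### 2.4 The Decision Problem

A configuration *performs* a task if every output meets its response on every item. For $d,t\in\{1,2,\dots,\infty\}$, let $Perf_M(d,t)$ be the following problem: given an architecture of depth at most $d$ and a task with at most $t$ items, does some configuration perform the task?

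Under the Boolean protocol we write $Perf_{\mathcal F}(d,t)$, and we abbreviate $Perf_{\mathcal F}(\infty,\infty)$ to $Perf_{\mathcal F}$. For a finite model all these problems are in *NP*.

## 3 The Boundary of Intractability

The main theorem of [16] says that $Perf_{SAFns}$ is *NP*-complete. Call a Boolean node function set *exceptional* if it satisfies at least one of the following conditions.

- **(R)** For every $k$, $|\mathcal F_k|\le1$.
- **(U)** For every $k$ there is an index $i_k$ such that no member of $\mathcal F_k$ depends on an argument other than the $i_k$-th.
- **(X)** For every $k$ there is a set $S_k$ with $\mathcal F_k\subseteq\{\bigoplus_{i\in S_k}x_i,\ 1\oplus\bigoplus_{i\in S_k}x_i\}$.
- **(O)** For every $k$ there is a set $S_k$ with $\mathcal F_k\subseteq\{\bigvee_{i\in S_k}x_i,\ 1\}$.
- **(A)** For every $k$ there is a set $S_k$ with $\mathcal F_k\subseteq\{\bigwedge_{i\in S_k}x_i,\ 0\}$.

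The sets $S_k$ may be empty.

**Theorem 1** *Let $\mathcal F$ be any set of Boolean node functions, finite or infinite.*

*(a) If $\mathcal F$ is not exceptional, then $Perf_{\mathcal F}(21,3)$ is NP-hard, even without don't-cares.*

*(b) If $\mathcal F$ is exceptional, then $Perf_{\mathcal F}$ is in P, provided circuits for the members of $\mathcal F_k$ can be listed in time polynomial in $k$.*

The proviso in (b) holds automatically for finite $\mathcal F$.

No comparably short list can be expected for larger alphabets, because every finite-domain constraint satisfaction problem (CSP) occurs as a loading problem (Proposition 10). There is nevertheless a dichotomy.

**Theorem 2** *Let $M$ be any finite node model.*

*(a) If $d$ and $t$ are not both infinite, then $Perf_M(d,t)$ is in P or is NP-complete.*

*(b) There are finite $d^*,t^*$, computable from $M$, such that either $Perf_M(d^*,t^*)$ is NP-complete, or all the problems in (a) are in P.*

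*In each part, a terminating test identifies an alternative that holds.*

The proof uses the CSP dichotomy of Bulatov [7] and Zhuk [24]. The obvious encoding, with a variable for each signal and each node function, does not suffice. It produces only acyclic instances in which every signal is defined once, and these can be much easier than general instances. If NAND is the only node function, for example, loading is trivial while the corresponding CSP is *NP*-complete.

We therefore use variables whose values are configurations of whole trees. This captures loading at bounded depth, but the domains grow with the depth. We then show that the algebraic condition for tractability stabilizes, and that it yields a second encoding whose domains do not grow.

## 4 Why this is Worse News

Theorem 1 closes several routes that the original theorem left open.

- *"Our nodes are much weaker than AND gates."* Suppose a node can only forward one of its two inputs, so that $\mathcal F=\mathcal F_2=\{x,y\}$. This set is not exceptional.
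- *"Our nodes are linear."* Take binary XOR nodes, together with unary nodes that either pass their input or emit 0. Every network computes a linear map over $GF(2)$, yet loading is *NP*-complete.
- *"We only use monotone nodes of a single kind."* Binary OR nodes together with $\mathcal F_1=\{x,1\}$ are easy to load. With $\mathcal F_1=\{x,0\}$ they are hard.
- *"Richer nodes will help."* Each of the five conditions passes to subsets. Enlarging a non-exceptional Boolean set therefore never removes the hardness.
- *"Our tasks are tiny and our networks have bounded depth."* Three items and one fixed depth suffice for every non-exceptional set.

## 5 Why this is Not All Bad News

The exceptional families can be loaded in any architecture and with any number of items. They include families with real choices at every node, such as parity nodes with trainable biases.

Very small tasks and depths can also help. Two items can be loaded in polynomial time with SAFns, so the number three in Theorem 1 is optimal unless $P=NP$. We have not optimized the depth 21, but the depth two that Judd obtained for SAFns does not suffice for every hard set. Both facts are proved in Proposition 4.

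For any finite model, Theorem 2 shows that depth alone does not create hardness. If a fixed number of items is hard to load, it is already hard at a computable depth. Likewise, hardness at a fixed depth already appears with a computable number of items. The constants in these statements are very large, and the algorithms are not meant to be practical.

Over larger alphabets, depth and task size can be hard in combination. Proposition 11 gives a model that is easy when either is bounded and *NP*-complete when neither is. Outside the Boolean protocol, we do not classify the case in which both are unbounded. Signals of unlimited precision are also outside our results.

## 6 Conclusions

Judd's suggestion that the node functions do not matter is correct for Boolean signals, apart from five explicit families. For arbitrary finite node models, shallow loading is always polynomial or *NP*-complete, and a finite computation identifies the case. The same is true of loading a bounded number of items at any depth. It remains open whether $Perf_M(\infty,\infty)$ obeys a dichotomy for every finite $M$.

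## Appendix

We prove the two theorems in order, following each with propositions on its limits. Write $[N]=\{1,\dots,N\}$. The *column* of a post is the tuple of its signals on the items of the task.

### Proof of Theorem 1

**The exceptional sets.** The indices $i_k$ and sets $S_k$ can be found by evaluating the members of $\mathcal F_k$ at the all-0 point, the all-1 point and their neighbours.

In case (R), evaluate the only configuration.

In case (U), keep only the $i_k$-th incoming edge of each node of fan-in $k$. This leaves a forest rooted at the input posts. A post has at most four attainable columns: that of its root, its complement, and the two constant columns. Call an attainable column of $v$ *viable* if it meets the responses at $v$ and every child of $v$ has a function that turns it into a viable column. Compute viability from the leaves towards the roots. The task is performable iff the columns of all input posts are viable.

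In case (X), node $v$ computes a fixed parity plus a bit $c_v$, which is either free or forced. Introduce a variable for each $c_v$ and for each signal on each item. All requirements are linear equations over $GF(2)$.

In case (O), use the same variables. Each node imposes equivalences $y\leftrightarrow(c_v\vee y_1\vee\dots\vee y_r)$, and the remaining requirements are unit clauses. All the resulting clauses have at most one negative literal, so satisfiability is in *P* [22]. Case (A) is dual. This proves (b).

**The other sets.** A *gadget* is an architecture with one output node and some designated argument posts. Its other input posts are held at constants, the same on all items. A gadget *offers* a function of its arguments if some configuration computes it. Gadgets can be composed, and separate copies are configured independently. A *selector* is a gadget with arguments $x,y$ that offers both $x$ and $y$. It may offer other functions too.

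**Lemma 3** *If $\mathcal F$ is not exceptional, it has a selector of depth at most 7. Moreover, at least one of the following holds: all members of $\mathcal F$ are monotone; all members depend on at most one argument; some gadget of depth at most 6 offers $x\oplus y$.*

Proof: Since (R) fails, two members of some $\mathcal F_k$ differ at some point. A node held at that point is a gadget $K$ offering both constants.

Call a function *disjunctive* if it is a constant or an OR of variables, and define *conjunctive* dually. We use three familiar facts about fixing arguments, which underlie Post's classification [21].

- A non-monotone function restricts to NOT.
- A non-affine function restricts to $((x\oplus\alpha)\wedge(y\oplus\beta))\oplus\gamma$ for some bits $\alpha,\beta,\gamma$. To see this, take a monomial that is minimal among those of degree at least two in its $GF(2)$ polynomial. Keep two of its variables, set its other variables to 1, and set the remaining variables to 0.
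- A monotone function that is not disjunctive restricts to AND, since it has a minimal true point with at least two 1s. Dually, a monotone function that is not conjunctive restricts to OR.

*Case 1: $\mathcal F$ has a non-monotone member and a non-affine member.* Every function $((x\oplus\alpha)\wedge(y\oplus\beta))\oplus\gamma$ is then offered in depth at most 3. Hence $(K\wedge x)\vee(K\wedge y)$, with two copies of $K$, is a selector of depth at most 7. The gadget $(x\wedge\neg y)\vee(\neg x\wedge y)$ offers XOR in depth at most 6.

*Case 2: all members are monotone, some member is not disjunctive, and some member is not conjunctive.* Single nodes offer AND and OR, so the same selector works.

*Case 3: every member depends on at most one argument.* Since (U) fails, two members of some $\mathcal F_k$ depend on different arguments. One node thus offers both $x\oplus\alpha$ and $y\oplus\beta$. If $\alpha$ or $\beta$ is 1, a NOT node is available, and we place it before the corresponding argument.

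*Case 4: all members are affine, and some member depends on at least two arguments.* A node offers XOR or its complement. In the latter event NOT is also offered, so XOR is offered in depth at most 2. Since (X) fails, two members of some $\mathcal F_k$ have different linear parts. Keeping a variable that occurs in just one of them gives a one-node gadget $H(x)$ offering both $x\oplus\alpha$ and a constant. Then $H(x)\oplus H(y)\oplus K$ is a selector of depth at most 5.

*Case 5: all members are disjunctive, and some member depends on at least two arguments.* A node offers OR. Since (O) fails, some $\mathcal F_k$ contains ORs over two different sets. Keep a variable that lies in just one of the sets, and set the others to 0. This gives a gadget $H(x)$ offering $x$ and 0, and $H(x)\vee H(y)$ is a selector. The conjunctive case is dual.

Outside Case 1, the members are all affine or all monotone, so the cases are exhaustive. The last assertion of the lemma holds in each case. □

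We reduce from SET SPLITTING with sets of size two or three, which is *NP*-complete [14]. The question is whether a ground set $U$ can be two-coloured so that none of the given sets is monochromatic.

The task has three items. Apart from constant posts, there are three input posts, with columns
$$a=(0,1,0),\qquad b=(0,1,1),\qquad z=(0,0,1).$$
Using two items to fix reference values and a third to carry an assignment is Judd's device [16,17]. The architecture has the following parts.

1. For each $u\in U$ there is a selector $X_u$ with arguments $a,b$.
2. For each given set $E$ there are two trees of selectors, each with arguments $X_u$ for $u\in E$. Each tree uses $|E|-1$ selectors. One tree must output $(0,1,0)$ and the other must output $(0,1,1)$.
3. If neither of the first two alternatives of Lemma 3 holds, there is for each $u$ a selector $Z_u$ with arguments $z,0$. An XOR gadget with arguments $X_u,Z_u$ must output $(0,1,0)$.

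There are no other outputs. The size is linear, the depth is at most 21, and all responses are fully specified.

Claim: The task is performable iff the sets can be split.

proof (colouring $\Rightarrow$ configuration): Let $X_u$ select $a$ or $b$ according to the colour of $u$. Both columns occur among the arguments of each tree, so the tree can select the one it needs. In part 3, let $Z_u$ select 0 if $X_u$ selects $a$, and $z$ otherwise.

proof (configuration $\Rightarrow$ colouring): Let $(\xi_1,\xi_2,\xi_3)$ be the column of $X_u$. We first show that $\xi_3\in\{\xi_1,\xi_2\}$.

- If all node functions are monotone, then $\xi_1\le\xi_3\le\xi_2$.
- If all depend on at most one argument, then $X_u$ is a function of $a$ alone or of $b$ alone.
- Otherwise part 3 is present. The signal of $Z_u$ is the same on items 1 and 2, while the required outputs differ. Hence $\xi_1\ne\xi_2$.

Colour $u$ red if $\xi_3=\xi_1$, and blue otherwise. A blue element has $\xi_3=\xi_2$. If a set were all red, its trees would see identical arguments on items 1 and 3, so neither could output $(0,1,1)$. If it were all blue, they would see identical arguments on items 2 and 3, so neither could output $(0,1,0)$. This proves the claim and the theorem. □

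**Proposition 4** *$Perf_{SAFns}(\infty,2)$ is in P. For the non-exceptional set $\mathcal F=\mathcal F_2=\{x,y\}$, $Perf_{\mathcal F}(2,\infty)$ is in P.*

Proof: Responses at input posts can be checked directly. For the first statement we may assume two items, possibly equal. Let the bit $\delta_v$ say whether the two signals at $v$ differ. It is prescribed at input posts and at outputs with both responses specified. A node of fan-in one has the same $\delta$ as its argument. Any other node can have $\delta_v=1$ only if one of its arguments does. These necessary conditions are clauses with at most one negative literal.

They are also sufficient. Configure the nodes in topological order. Suppose a node of fan-in at least two receives distinct vectors. If $\delta_v=1$, give it the indicator function of one of them. If $\delta_v=0$, give it the indicator of a third vector. At any other node, every function gives the right $\delta_v$. In all cases, set the output inverter to meet the responses.

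For the second statement, each first-layer node is a binary choice. A second-layer node feeds no other node, and it requires only that one of its two arguments meet all its responses. This is an instance of 2-SAT. □

### Proof of Theorem 2

Fix a prime $p$ larger than every $|\mathcal F_k|$.

For finite $t$, define a model $M^t$ as follows. Its signals are $D^t$, its stimulus values are $I^t$, its responses are products of $t$ members of $\mathcal P$, and its node functions are those of $M$ acting coordinatewise. Then $Perf_M(d,t)$ and $Perf_{M^t}(d,1)$ are equivalent, and the same $p$ serves for both models. For part (a) we may therefore assume $t\in\{1,\infty\}$.

**Constraint satisfaction.** A *template* $\mathbb B$ consists of finitely many nonempty finite sets, called *sorts*, and finitely many relations, each contained in a product of sorts. An instance of $CSP(\mathbb B)$ has variables with specified sorts and constraints drawn from these relations. The question is whether all constraints can be satisfied.

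An $m$-ary *polymorphism* is a family of operations $B^m\to B$, one for each sort $B$, that preserves every relation when applied coordinatewise. An operation $w$ is:

- *idempotent* if $w(x,\dots,x)=x$;
- *cyclic* if $w(x^1,\dots,x^m)=w(x^2,\dots,x^m,x^1)$;
- *Taylor* if it is idempotent and, for each position, satisfies an identity $w(\cdots)=w(\cdots)$ in two variables $x,y$ having $x$ in that position on the left and $y$ on the right.

For polymorphisms, the same identities must hold on every sort. A *core* of $\mathbb B$ is the template induced on a minimal image of a unary polymorphism. We use three published results.

**Fact A** [7,24]. *If $\mathbb B$ has a cyclic polymorphism of arity at least two, then $CSP(\mathbb B)$ is in P.*

**Fact B** [9]. *If a core of $\mathbb B$ has no Taylor polymorphism, then $CSP(\mathbb B)$ is NP-complete.*

**Fact C** [2]. *If $g$ is a Taylor operation on a finite set $Z$ and $p>|Z|$ is prime, then some $p$-ary composition of $g$ and projections is cyclic.*

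Facts A and B are usually stated for one sort. To obtain the form above, take the product of the sorts as the domain and pull each relation back along the projections. Add, for each sort, the relation "equal in this component". The added relations force polymorphisms to act componentwise, so the two templates have the same polymorphisms. Their CSPs also reduce to each other. In one direction keep the variables. In the other, split each variable into its components and identify those required to be equal.

Call a template *$p$-cyclic* if it has a cyclic polymorphism of arity $p$.

**Templates made of trees.** A *shape* is a finite ordered rooted tree in which every internal vertex has a number $k$ of children with $\mathcal F_k\neq\emptyset$. A single leaf has height 0. A *probe* assigns values in $I$ to the leaves, according to the following convention.

- When $t=1$, each leaf carries a value in $I$ as part of the shape, and this assignment is the only probe.
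- When $t=\infty$, the leaves carry nothing, and every assignment is a probe.

Let $Conf(\tau)$ be the set of choices of node functions for the internal vertices of $\tau$. For a leaf this is a singleton. Write $val(x,\sigma)$ for the signal at the root under $x\in Conf(\tau)$ and probe $\sigma$. If $\tau$ has immediate subtrees $\tau_1,\dots,\tau_k$, let $\pi_i:Conf(\tau)\to Conf(\tau_i)$ be restriction. Write $f[x_1,\dots,x_k]$ for the configuration with root function $f$ and restrictions $x_1,\dots,x_k$.

For finite $d$, the template $\mathbb B(d,t)$ has a sort $Conf(\tau)$ for each shape of height at most $d$. Its relations are the graphs of the maps $\pi_i$ and the unary relations
$$\{x\in Conf(\tau): val(x,\sigma)\in P\}\qquad(\sigma\text{ a probe},\ P\in\mathcal P).$$

We also need a numbered version, $\mathbb B_N(d,t)$. It has a sort $(\tau,X)$ for each such shape $\tau$ and each $X\subseteq[N]$ with as many elements as $\tau$ has leaves. The elements of $X$, in increasing order, number the leaves from left to right. The sort is a copy of $Conf(\tau)$ with the same unary relations. The map $\pi_i$ goes to the sort $(\tau_i,X_i)$, where $X_i$ is the set of numbers in the $i$-th subtree.

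**Lemma 5** *Let $d$ be finite and $t\in\{1,\infty\}$.*

*(i) $Perf_M(d,t)$ reduces in polynomial time to $CSP(\mathbb B(d,t))$.*

*(ii) For fixed $N$, $CSP(\mathbb B_N(d,t))$ reduces in polynomial time to $Perf_M(d,t')$, where $t'=1$ if $t=1$, and $t'=|I|^N$ if $t=\infty$.*

Proof: (i) For each post $v$, unfold the part of the network feeding $v$ into a shape $\tau_v$. When $t=1$, label its leaves by the stimulus. Introduce a variable $x_v$ of sort $Conf(\tau_v)$, and impose $\pi_i(x_v)=x_u$ whenever $u$ is the $i$-th argument of $v$.

A network configuration unfolds to a solution of these constraints. Conversely, given a solution, assign to each node $v$ the root function of $x_v$. By induction on height, every $x_v$ is the unfolding of this configuration. Each stimulus induces a probe of $\tau_v$, so each response becomes a unary constraint.

(ii) First normalize the instance. Whenever a variable $x$ of non-leaf sort lacks a constraint $\pi_i(x)=y$, add one with a fresh variable $y$. Shapes have bounded size, so this process enlarges the instance by at most a constant factor. Next, whenever both $\pi_i(x)=y$ and $\pi_i(x)=y'$ occur, identify $y$ with $y'$. Both steps preserve satisfiability, since $\pi_i$ is a total function. Afterwards each non-leaf variable has exactly one $i$-th child for each $i$.

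Turn the leaf variables into input posts and the others into nodes reading their children. Heights decrease from a variable to its children, so the architecture is acyclic and has depth at most $d$. The children of a node are distinct, because their sets of numbers are nonempty and disjoint. A post of sort $(\tau,X)$ unfolds to $\tau$. As in (i), configurations correspond exactly to solutions of the restriction constraints.

If $t=1$, use one stimulus, giving each input post the value carried by its leaf. If $t=\infty$, use one stimulus for each $s\in I^N$, giving the value $s_n$ to every input post numbered $n$. The leaves of a sort have distinct numbers, so each of its probes is induced by some stimulus. Express each unary constraint as a response to such a stimulus. Intersect responses that fall on the same post and item, and use don't-cares elsewhere. □

The sorts are much larger than $p$, so Fact C cannot be applied to them directly. We apply it one level at a time, adapting a standard way of composing cyclic operations [2,3].

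**Lemma 6** *If $\mathbb B_N(d,t)$ is not $p$-cyclic, then its CSP is NP-complete.*

Proof: Let $e$ be a unary polymorphism whose image is a core. By Fact B, it suffices to assume that the core has a Taylor polymorphism $g$ and to deduce that $\mathbb B_N(d,t)$ is $p$-cyclic.

Let $s$ denote the cyclic shift of $p$-tuples. For an idempotent $p$-ary polymorphism $w$ of the core, put
$$\hat w(\mathbf x)=\big(w(\mathbf x),w(s\mathbf x),\dots,w(s^{p-1}\mathbf x)\big).$$
Then $\hat w(s\mathbf x)=s\hat w(\mathbf x)$. Say that $w$ *settles* $\mathbf x$ if $\hat w(\mathbf x)$ is a constant tuple. Choose $w$ to settle as many tuples as possible, counting over all sorts of the core.

Suppose some $\mathbf x$ is unsettled, and take one whose sort has least height. This is not a leaf sort, since those are singletons. Every $\pi_i\mathbf x$ is settled, and $w$ commutes with $\pi_i$. Hence all entries of $\hat w(\mathbf x)$ have the same restrictions $z_1,\dots,z_k$.

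Let $Z$ be the set of elements of this sort of the core with those restrictions. They differ only in their root functions, so $|Z|\le|\mathcal F_k|<p$. The set $Z$ is closed under $g$, because $g$ is idempotent and commutes with each $\pi_i$. By Fact C, some $p$-ary composition $u$ of $g$ and projections is cyclic on $Z$.

Put $w'(\mathbf y)=u(\hat w(\mathbf y))$ on every sort. This is an idempotent polymorphism of the core, and $w'(s^j\mathbf y)=u(s^j\hat w(\mathbf y))$. It therefore settles every tuple that $w$ settles, and also $\mathbf x$. This contradicts the choice of $w$.

So $w$ is cyclic, and $w(e(x^1),\dots,e(x^p))$ is a cyclic polymorphism of $\mathbb B_N(d,t)$. □

Next we remove the numbers. The use of Ramsey's theorem to make polymorphisms uniform is familiar from [5].

**Lemma 7** *From $M,d,t$ one can compute $N$ such that, if $\mathbb B_N(d,t)$ is $p$-cyclic, then so is $\mathbb B(d,t)$.*

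Proof: Let $m$ be the largest number of leaves in a shape of height at most $d$. Let $w$ be a cyclic $p$-ary polymorphism of $\mathbb B_N(d,t)$. Colour each nonempty $X\subseteq[N]$ of size at most $m$ by the list of operations $w_{(\tau,X)}$, where $\tau$ ranges over the shapes with $|X|$ leaves.

The number of possible colours is computable and independent of $N$. By the finite Ramsey theorem, for a computable $N$ there is an $m$-element set $H$ whose nonempty subsets have colours depending only on their size.

Define $w_\tau=w_{(\tau,X)}$ for any $X\subseteq H$ of the right size. These operations are cyclic and preserve the unary relations. They commute with restrictions because each $X_i$ is again a subset of $H$. □

These lemmas settle bounded depth. For unbounded depth we use sets of signals as values, in the spirit of the power-set construction of Feder and Vardi [13]. Related problems, with constraints described by automata, are studied in [8,18]. Here we must handle circuits with shared subcomputations.

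**Lemma 8** *Let $d_0=|D|^{p+1}$. If $\mathbb B(d_0,1)$ is $p$-cyclic, then $Perf_M(\infty,1)$ is in P.*

Proof: Let $w$ be a cyclic $p$-ary polymorphism. Each shape has one probe, which we omit from the notation. For $h\le d_0$, let $W_h\subseteq D^p\times D$ consist of all tuples
$$\big(val(x^1),\dots,val(x^p);\ val(w(x^1,\dots,x^p))\big),$$
where $x^1,\dots,x^p$ are configurations of a common shape of height at most $h$.

The sets $W_0\subseteq\dots\subseteq W_{d_0}$ are nonempty and have at most $d_0$ elements. Hence $W_h=W_{h+1}$ for some $h<d_0$. Call this set $W$. It has four properties.

1. $(a,\dots,a;a)\in W$ for every $a\in I$.
2. $W$ is invariant under cyclic shifts of its first $p$ coordinates.
3. If $(\mathbf a;b)\in W$, $P\in\mathcal P$ and $\mathbf a\in P^p$, then $b\in P$.
4. If $(\mathbf a_i;b_i)\in W$ for $i\in[k]$ and $f^1,\dots,f^p\in\mathcal F_k$, then some $f\in\mathcal F_k$ satisfies
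$$\big(f^1(a_1^1,\dots,a_k^1),\dots,f^p(a_1^p,\dots,a_k^p);\ f(b_1,\dots,b_k)\big)\in W.$$

Property 1 comes from the leaves, property 2 from cyclicity, and property 3 from the unary relations. For property 4, choose configurations $x_i^1,\dots,x_i^p$ witnessing $(\mathbf a_i;b_i)\in W_h$, and put $x^j=f^j[x_1^j,\dots,x_k^j]$. Since $w$ commutes with restrictions, $w(\mathbf x)=f[w(\mathbf x_1),\dots,w(\mathbf x_k)]$ for some $f$. The displayed tuple then lies in $W_{h+1}=W$.

Call a nonempty set $A\subseteq D$ *good* if for every $\mathbf a\in A^p$ there is $b\in A$ with $(\mathbf a;b)\in W$. By property 1, the set $\{a\}$ is good for $a\in I$. By property 4, if $A_1,\dots,A_k$ are good and $\mathcal F_k\neq\emptyset$, then so is
$$\mathcal F(A_1,\dots,A_k)=\{f(a_1,\dots,a_k):f\in\mathcal F_k,\ a_i\in A_i\}.$$

Define a template $\mathbb C$. For each good $A$ it has a sort consisting of the nonempty subsets of $A$. Each sort has the unary relations "$S\subseteq P$" for $P\in\mathcal P$. For good $A_1,\dots,A_k$ with $\mathcal F_k\ne\emptyset$, and $A=\mathcal F(A_1,\dots,A_k)$, it has the following relation between the corresponding sorts:
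$$Q(S_1,\dots,S_k,S)\iff\forall(a_1,\dots,a_k)\in S_1\times\dots\times S_k\ \ \exists f\in\mathcal F_k:\ f(a_1,\dots,a_k)\in S.$$
This template is finite and does not depend on the network to be loaded.

Claim 1: $\mathbb C$ is $p$-cyclic.

proof: On the sort belonging to $A$, define
$$\omega(S^1,\dots,S^p)=\{b\in A:(\mathbf a;b)\in W\text{ for some }\mathbf a\in S^1\times\dots\times S^p\}.$$
This set is nonempty because $A$ is good. The operation is cyclic by property 2, and it preserves the unary relations by property 3.

Suppose $Q(S_1^j,\dots,S_k^j,S^j)$ holds for each $j\in[p]$. Take any $b_i\in\omega(S_i^1,\dots,S_i^p)$, with witnesses $\mathbf a_i$. For each $j$ choose $f^j$ with $f^j(a_1^j,\dots,a_k^j)\in S^j$, and let $f$ be given by property 4. Since $b_i\in A_i$, we have $f(b_1,\dots,b_k)\in A$. Hence $f(b_1,\dots,b_k)\in\omega(S^1,\dots,S^p)$. Thus $Q$ is preserved, which proves the claim.

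Now take an architecture of any depth and one item. Put $A_v=\{a\}$ for an input post with stimulus value $a$. For a node with arguments $u_1,\dots,u_k$, put $A_v=\mathcal F(A_{u_1},\dots,A_{u_k})$. All these sets are good, and they can be computed in one pass.

Give each post a variable $S_v$ in the sort of $A_v$. Impose $Q(S_{u_1},\dots,S_{u_k},S_v)$ at each node, and $S_v\subseteq P$ at each output with response $P$.

Claim 2: This instance is satisfiable iff the task is performable.

proof ($\Leftarrow$): Take a configuration that performs the task, and let $S_v$ be the singleton containing the signal at $v$. That signal lies in $A_v$ by induction, and all constraints hold.

proof ($\Rightarrow$): Configure the nodes in topological order, keeping the signal at every post $v$ inside $S_v$. This holds at input posts, where $S_v=A_v$ is a singleton. At a node, $Q$ supplies a suitable function for whichever signals its arguments carry. The unary constraints then guarantee the responses.

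The lemma follows from the two claims and Fact A. □

Part (b) of the theorem needs a similar stabilization for arbitrarily many items.

**Lemma 9** *Let $d^*=2^{|D|^{p+1}}$. If $\mathbb B(d^*,\infty)$ is $p$-cyclic, then so is $\mathbb B(d,\infty)$ for every finite $d$.*

Proof: For $\mathbf x\in Conf(\tau)^p$ and $y\in Conf(\tau)$, define the *trace*
$$tr(\mathbf x,y)=\{(val(x^1,\sigma),\dots,val(x^p,\sigma);\ val(y,\sigma)):\sigma\text{ a probe}\}\subseteq D^{p+1}.$$
Probes of different subtrees are chosen independently. A trace is therefore determined by the $p+1$ root functions and the traces on the immediate subtrees. A family of operations $w$ preserves the unary relations iff every $tr(\mathbf x,w(\mathbf x))$ has property 3 above.

Let $w$ be the given polymorphism, and let $\Sigma_h$ be the set of its traces $tr(\mathbf x,w(\mathbf x))$ on shapes of height at most $h$. There are at most $d^*$ possible traces, so $\Sigma_h=\Sigma_{h+1}$ for some $h<d^*$. Call this set $\Sigma$. It is closed under cyclic shifts of the first $p$ coordinates.

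By induction on height, we construct cyclic operations $w'$ on all shapes that commute with restrictions and have all their traces in $\Sigma$. On a leaf there is only one choice.

For a larger shape, pick one tuple $\mathbf x$ from each orbit of the shift, and let its root functions be $f^1,\dots,f^p$. Each trace $tr(\pi_i\mathbf x,w'(\pi_i\mathbf x))$ equals $tr(\mathbf z_i,w(\mathbf z_i))$ for some tuple $\mathbf z_i$ on a shape of height at most $h$. Put $z^j=f^j[z_1^j,\dots,z_k^j]$, and let $f$ be the root function of $w(\mathbf z)$. Define
$$w'(\mathbf x)=f[w'(\pi_1\mathbf x),\dots,w'(\pi_k\mathbf x)].$$
Then $tr(\mathbf x,w'(\mathbf x))=tr(\mathbf z,w(\mathbf z))\in\Sigma_{h+1}=\Sigma$.

Give the same value to every shift of $\mathbf x$. This respects restrictions because $w'$ is cyclic on the subtrees. The traces remain in $\Sigma$ because $\Sigma$ is closed under shifts. Finally, every member of $\Sigma$ has property 3, so $w'$ is a polymorphism at every depth. □

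**Completion of the proof.** Whether a finite template is $p$-cyclic can be tested by exhaustive search.

For (a), first let $d$ be finite. If $\mathbb B(d,t)$ is $p$-cyclic, then $Perf_M(d,t)$ is in *P* by Lemma 5(i) and Fact A. Otherwise $\mathbb B_N(d,t)$ is not $p$-cyclic for the $N$ of Lemma 7. By Lemmas 6 and 5(ii), $Perf_M(d,t')$ is then *NP*-complete, and so is $Perf_M(d,t)$.

Next let $d=\infty$ and $t=1$. If $\mathbb B(d_0,1)$ is $p$-cyclic, apply Lemma 8. Otherwise the preceding paragraph gives *NP*-completeness already at depth $d_0$.

For (b), take $d^*$ from Lemma 9. Let $t^*=|I|^N$, with $N$ given by Lemma 7 for $(d^*,\infty)$. If $\mathbb B(d^*,\infty)$ is not $p$-cyclic, we have just seen that $Perf_M(d^*,t^*)$ is *NP*-complete.

If it is $p$-cyclic, then so is every $\mathbb B(d,\infty)$, and $Perf_M(d,\infty)$ is in *P* for every finite $d$. Now fix a finite $t$ and consider the template $\mathbb B(d,1)$ of the model $M^t$. When leaf values are forgotten, its sorts and restriction maps become those of the template $\mathbb B(d,\infty)$ of $M$. Each of its unary relations becomes an intersection of $t$ unary relations of that template. It is therefore $p$-cyclic for every $d$. Lemma 8, applied to $M^t$, puts $Perf_M(\infty,t)$ in *P*. □

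**Proposition 10** *For every one-sorted template $\mathbb B$ there is a finite model $M$ such that $Perf_M(d,t)$ is polynomial-time equivalent to $CSP(\mathbb B)$ for all $d\ge2$ and all $t$.*

Proof: Add to $\mathbb B$ all relations obtained by identifying coordinates, so that constraints may be assumed to have distinct variables. Let $B$ be the domain. Take
$$D=B\cup\{\mathsf{ok},\mathsf{bad}\},\qquad I=\{\mathsf{ok}\},\qquad \mathcal P=\{D,\ D\setminus\{\mathsf{bad}\}\}.$$
Let $\mathcal F_1$ consist of the constants in $B$. For each relation $R$, of arity $r$, reserve its own fan-in $k\ge\max(2,r)$. The only member of $\mathcal F_k$ outputs $\mathsf{bad}$ if its first $r$ arguments form a tuple in $B^r\setminus R$, and $\mathsf{ok}$ otherwise.

Unary nodes now act as variables. A node for $R$ acts as a constraint exactly when its first $r$ arguments are unary nodes and some item forbids it to output $\mathsf{bad}$. All other responses are met automatically. Conversely, every CSP instance can be written in this way with depth two and one item, using input posts for the surplus arguments. □

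**Proposition 11** *There is a finite model $M$ for which $Perf_M(\infty,\infty)$ is NP-complete, although $Perf_M(d,t)$ is in P whenever $d$ or $t$ is finite.*

Proof: Take $I=\{+,-,\circ,\mathsf{no}\}$, $D=I\cup\{\mathsf{yes}\}$, $\mathcal P=\{D,\{\mathsf{yes}\}\}$ and $\mathcal F=\mathcal F_2=\{g_0,g_1\}$. Put
$$g_0(\mathsf{no},\circ)=g_0(\mathsf{no},+)=g_1(\mathsf{no},\circ)=g_1(\mathsf{no},-)=\mathsf{no},$$
and let all other values be $\mathsf{yes}$.

Given a CNF formula in $n$ variables, build a chain in which node $v_i$ reads $v_{i-1}$ and an input post $e_i$. Here $v_0$ is an input post held at $\mathsf{no}$. For each non-tautological clause make an item. It gives $e_i$ the value $+$, $-$ or $\circ$ according as variable $i$ occurs positively, negatively or not at all, and it demands $\mathsf{yes}$ at $v_n$. Choosing $g_{c_i}$ at $v_i$ performs the task iff $(c_1,\dots,c_n)$ satisfies the formula.

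In an arbitrary architecture, a node whose second argument is a node always outputs $\mathsf{yes}$. Dependence among nodes thus runs only through first arguments, and these edges form a forest. A node has at most $2^d$ attainable columns, since its column is determined by the functions on one path. It also has at most $2^t$, since it emits only two signals. If either bound is finite, the viability computation of case (U) runs in polynomial time. □
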